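# Bounding the Generalization Error by Intersecting Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hofinger and Pillichshammer bounded the error of learning a function from noisy samples in terms of the noise level and the $L_2$-discrepancy of the sampling points. We give a short proof of their theorem, with explicit constants. The residual is written as a superposition of characteristic functions of boxes, and this formula is squared. Since two boxes intersect in a box, the Cauchy-Schwarz inequality then yields the bound. No product is differentiated, and no embedding, trace or multiplication theorem is invoked. In two complements we recover their refined sample size and remove its positivity assumption on the density.

*Key words:* Learning theory, Sampling theory, Discrepancy, quasi-Monte Carlo methods.
*MSC:* 68T05, 94A20, 11K38, 65C05

## 1 Introduction

Let $f$ be an unknown real function on $\Omega=[0,1]^d$. A learning method receives perturbed values $f^\delta(x_i)$ at points $\omega=\{x_1,\dots,x_N\}\subset\Omega$ and returns an approximation $f_\omega^\delta$. One wants to know whether the residual $h=f-f_\omega^\delta$ is small on $\Omega$ once it is small on $\omega$. For a probability density $\rho$ on $\Omega$, the quantities to be compared are

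$$
\|h\|_{L_{2,\rho}(\Omega)}^2=\int_\Omega h(x)^2\rho(x)\,\mathrm dx
\qquad\text{and}\qquad
\|h\|_{\ell_2(\omega)}^2=\frac1N\sum_{i=1}^N h(x_i)^2 .
$$

Smoothness is measured in the Sobolev spaces $H^s(\Omega)$, see [1]. For integer $s$ we put

$$
\|h\|_{H^s(\Omega)}^2=\sum_{|\alpha|\le s}\|\partial^\alpha h\|_{L_2(\Omega)}^2 .
$$

For other $s$ we use the Sobolev-Slobodeckij norm, so that $\|h\|_{H^d(\Omega)}\le\|h\|_{H^s(\Omega)}$ whenever $s\ge d$. Point values always refer to the continuous representative. The hypotheses are those of Hofinger and Pillichshammer [2].

**Assumption 1 (with parameter $s$)** *The data satisfy $\|f-f^\delta\|_{\ell_2(\omega)}\le\delta$, and there are constants $C_1,C_2$, independent of $\omega$ and $\delta$, such that*

$$
\|f-f_\omega^\delta\|_{\ell_2(\omega)}^2\le C_1\delta^2,
\qquad
\|f-f_\omega^\delta\|_{H^s(\Omega)}\le C_2 .
$$

The main theorem of that paper, [2, Theorem 8], makes two assertions for $s\ge d$. For any points, the squared error is at most a multiple of $\delta^2$ plus a multiple of their $L_{2,\rho}$-discrepancy. For $N\ge\delta^{-4}$ random points, its expectation is $O(\delta^2)$. Both assertions are proved in Theorem 4 below. The only fact about Sobolev spaces that this proof takes for granted is the density of $C^\infty(\Omega)$ in $H^d(\Omega)$.

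The proof in [2] applies a Koksma-Hlawka inequality from [3] to $h^2$. It therefore has to bound the mixed derivatives of $h^2$ on the faces of the cube. This is done with Leibniz' rule and a chain of trace and embedding theorems, with cases depending on how the derivatives fall on the two factors. One can shorten that step by quoting a multiplication theorem for Sobolev spaces [1,4] together with a trace estimate, but the work then lies in the quoted theorems. Later bounds for quasi-Monte Carlo training, such as [5], also apply the Koksma-Hlawka inequality to the loss.

Here we differentiate only $h$, and square afterwards. The product estimate is then replaced by the remark that the minimum of two numbers is one of them.

The ingredients have precedents. The representation in Lemma 2 is classical and underlies the Hlawka-Zaremba identity [6,3]. Pausinger and Svane [7, Theorem 3.7] used closure under intersections to multiply functions of bounded variation; see also [8, Proposition 2.3]. Their variation is paired with the star discrepancy, so it does not give the $L_2$-discrepancy bound of [2]. The closest Hilbert space argument we know is due to Temlyakov [9, Section 3]. For periodic functions he reduces discretization of the $L_2$-norm to integration, using a product estimate obtained from the Cauchy-Schwarz inequality and a convolution bound for Fourier coefficients. Our estimate (6) plays the role of that convolution bound.

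Section 2 contains the discrepancy estimate. Section 3 deduces the main theorem, and then the refinement [2, Theorem 12] for densities bounded away from zero. Section 4, which is not needed for the main theorem, extends this refinement to all densities. Section 5 mentions a remaining question.

## 2 A Koksma-Hlawka Type Estimate for Squares

Let $\nu_1$ be Lebesgue measure on $[0,1)$ plus a unit mass at $1$, and let $\nu=\nu_1^{\otimes d}$. Thus $\nu_1$ has total mass $2$, and with $\mathcal D=\{1,\dots,d\}$,

$$
\int F\,\mathrm d\nu=\sum_{\mathfrak u\subseteq\mathcal D}\int_{[0,1)^{|\mathfrak u|}}F(t_{\mathfrak u},1)\,\mathrm dt_{\mathfrak u}.
$$

Here $(t_{\mathfrak u},1)$ has the coordinates $t_j$ for $j\in\mathfrak u$ and $1$ otherwise. For $t\in\Omega$ let $\chi_{[0,t)}$ be the characteristic function of the box $[0,t)=\prod_j[0,t_j)$. The $L_{2,\rho}$-discrepancy $D=D_{2,\rho,N}(x_1,\dots,x_N)$ of [2] is then exactly

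$$
D=\|\mathrm{disc}_\rho\|_{L_2(\nu)},
\qquad
\mathrm{disc}_\rho(t)=\int_{[0,t)}\rho(x)\,\mathrm dx-\frac1N\sum_{i=1}^N\chi_{[0,t)}(x_i).
$$

We first write a function as a superposition of boxes.

**Lemma 2** *For every $h\in H^d(\Omega)$ there is a function $g$ with $\|g\|_{L_2(\nu)}^2\le3^d\|h\|_{H^d(\Omega)}^2$ and*

$$
h(x)=\int g(t)\,\chi_{[0,t)}(x)\,\mathrm d\nu(t)
\qquad\text{for all }x\in[0,1)^d. \tag{1}
$$

PROOF. For $\phi\in C^1[0,1]$ put $T\phi(t)=-\phi'(t)$ if $t<1$, and $T\phi(1)=\phi(1)$. For $0\le x<1$,

$$
\phi(x)=\phi(1)-\int_x^1\phi'(t)\,\mathrm dt=\int T\phi(t)\,\chi_{[0,t)}(x)\,\mathrm d\nu_1(t). \tag{2}
$$

Since $\phi(1)=\int_0^1(\phi(t)+t\phi'(t))\,\mathrm dt$, we also have

$$
\int(T\phi)^2\,\mathrm d\nu_1=\phi(1)^2+\int_0^1(\phi')^2\,\mathrm dt\le3\int_0^1\big(\phi^2+(\phi')^2\big)\,\mathrm dt. \tag{3}
$$

For smooth $h$ take $g=T_1\cdots T_dh$, where $T_j$ is $T$ acting on the $j$-th variable. It commutes with derivatives in the other variables. Applying (2) in each variable gives (1), and applying (3) in each variable gives

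$$
\|g\|_{L_2(\nu)}^2\le3^d\sum_{\alpha\in\{0,1\}^d}\|\partial^\alpha h\|_{L_2(\Omega)}^2\le3^d\|h\|_{H^d(\Omega)}^2 .
$$

For general $h$ choose smooth $h_n\to h$ in $H^d(\Omega)$. By linearity and the last estimate, the corresponding $g_n$ converge in $L_2(\nu)$. By (1) the $h_n$ then converge uniformly, so both assertions pass to the limit. □

Squaring this representation gives the estimate we need.

**Proposition 3** *For every $h\in H^d(\Omega)$ and all $x_1,\dots,x_N\in\Omega$,*

$$
\|h\|_{L_{2,\rho}(\Omega)}^2\le\|h\|_{\ell_2(\omega)}^2+6^d\,D\,\|h\|_{H^d(\Omega)}^2 . \tag{4}
$$

PROOF. Take $g$ from Lemma 2, and for $x\in\Omega$ denote the right-hand side of (1) by $\tilde h(x)$. Then $\tilde h=h$ on $[0,1)^d$ and $\tilde h=0$ elsewhere. Passing from $h$ to $\tilde h$ therefore preserves the integral norm and does not increase the discrete norm.

Let $t\wedge t'$ be the coordinatewise minimum. Since $[0,t)\cap[0,t')=[0,t\wedge t')$,

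$$
\tilde h(x)^2=\iint g(t)g(t')\,\chi_{[0,t\wedge t')}(x)\,\mathrm d\nu(t)\,\mathrm d\nu(t').
$$

Integrate against $\rho$ and subtract the average over the $x_i$. By Fubini's theorem,

$$
\|\tilde h\|_{L_{2,\rho}(\Omega)}^2-\|\tilde h\|_{\ell_2(\omega)}^2
=\iint g(t)g(t')\,\mathrm{disc}_\rho(t\wedge t')\,\mathrm d\nu(t)\,\mathrm d\nu(t'). \tag{5}
$$

The point $t\wedge t'$ is one of the $2^d$ points $(t_{\mathfrak u},t'_{\mathcal D\setminus\mathfrak u})$, which take the coordinates in $\mathfrak u$ from $t$ and the others from $t'$. Hence

$$
\iint\mathrm{disc}_\rho(t\wedge t')^2\,\mathrm d\nu\,\mathrm d\nu
\le\sum_{\mathfrak u\subseteq\mathcal D}\iint\mathrm{disc}_\rho(t_{\mathfrak u},t'_{\mathcal D\setminus\mathfrak u})^2\,\mathrm d\nu\,\mathrm d\nu
=4^dD^2, \tag{6}
$$

because in every summand the $d$ variables that occur contribute $D^2$, and each of the other $d$ contributes a factor $2$. By the Cauchy-Schwarz inequality, (5) is at most

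$$
2^dD\,\|g\|_{L_2(\nu)}^2\le6^dD\,\|h\|_{H^d(\Omega)}^2 . \qquad\square
$$

## 3 Bounding the Generalization Error

We can now prove [2, Theorem 8].

**Theorem 4** *Let Assumption 1 hold with $s\ge d$, and let $\rho$ be any probability density on $\Omega$. Then, for all $x_1,\dots,x_N\in\Omega$,*

$$
\|f-f_\omega^\delta\|_{L_{2,\rho}(\Omega)}^2
\le6^d\,D_{2,\rho,N}(x_1,\dots,x_N)\,\|f-f_\omega^\delta\|_{H^s(\Omega)}^2+C_1\delta^2 . \tag{7}
$$

*If the $x_i$ are drawn independently with density $\rho$ and $N\ge\delta^{-4}$, then*

$$
\mathbb E\Big[\|f-f_\omega^\delta\|_{L_{2,\rho}(\Omega)}^2\Big]\le\big(C_1+9^dC_2^2\big)\,\delta^2 .
$$

PROOF. Inequality (7) follows from (4) with $h=f-f_\omega^\delta$. For random points and fixed $t$, the number of points in $[0,t)$ is binomial, so $\mathrm{disc}_\rho(t)$ has mean $0$ and variance at most $1/N$. Integration with respect to $\nu$ gives

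$$
\mathbb E[D^2]\le2^d/N . \tag{8}
$$

Thus $\mathbb E[D]\le2^{d/2}\delta^2$. Insert the bound $C_2$ in (7), take expectations, and use $6\sqrt2<9$. □

This completes the proof of the main theorem.

**Remark 5 (The constants)** The constants in [2, Theorem 8] are called absolute. This has to be read for fixed $d$, because any constant that can replace $6^d$ in (7) grows exponentially with $d$.

To see this, take $s=d$, $N=1$ and $x_1=(0,a,\dots,a)$ with $0<a<1$. Let $\rho$ be uniform on $[a,1]^d$, and let the residual be $h(y)=y_1\prod_{j\ge2}(2+y_j)$. Since $h(x_1)=0$, we may let $\delta\to0$. We have $|\mathrm{disc}_\rho|\le1$, and $\mathrm{disc}_\rho(t)=0$ unless $t_j>a$ for all $j\ge2$. Therefore $D^2\le2(2-a)^{d-1}$. Moreover $\|h\|_{H^d(\Omega)}^2=\frac43(22/3)^{d-1}$, while $\|h\|_{L_{2,\rho}(\Omega)}^2\to9^{d-1}$ as $a\to1$. So the constant is at least $\frac12(27/22)^{d-1}$.

With more smoothness, fewer samples suffice. Following [2], we obtain this from the standard interpolation inequality [1,10]: for $q\ge d$ there is a constant $c=c(d,q)$ such that

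$$
\|h\|_{H^d(\Omega)}\le c\,\|h\|_{L_2(\Omega)}^{1-d/q}\,\|h\|_{H^q(\Omega)}^{d/q}
\qquad\text{for all }h\in H^q(\Omega). \tag{9}
$$

**Corollary 6** *Let Assumption 1 hold with parameter $r\ge d$, let $\inf\rho>0$, and put $q=\min(r,2d)$. There is a constant $C$, independent of $\omega$ and $\delta$, such that*

$$
\|f-f_\omega^\delta\|_{L_{2,\rho}(\Omega)}^2\le2C_1\delta^2+C\,D^{q/d}.
$$

*For $N\ge\delta^{-4d/q}$ independent points with density $\rho$, the expectation of the left-hand side is $O(\delta^2)$.*

PROOF. Call the left-hand side $A$. By (4), (9) and $\inf\rho>0$, we have $A\le C_1\delta^2+KDA^{1-d/q}$ for some constant $K$. One of the two summands is at least $A/2$, so $A\le2C_1\delta^2$ or $A\le(2KD)^{q/d}$. Since $q/d\le2$, Jensen's inequality and (8) give $\mathbb E[D^{q/d}]\le(2^d/N)^{q/(2d)}=O(\delta^2)$. □

The sample size in [2, Theorem 12] is $N\ge\delta^{-\max(4s/r,\,2)}$, where $r\ge s\ge d$. For $\delta\le1$ it satisfies the condition of Corollary 6, since $4d/q=\max(4d/r,2)$.

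## 4 Densities Without a Lower Bound

The proof of [2, Theorem 12] uses $\inf\rho>0$, as noted in [2, Section 5], but its statement only requires that $\rho$ has no zeros. To cover the literal statement as well, we show by a separate argument that $N\ge\delta^{-2}$ suffices for every density, without additional smoothness.

We use the following theorem of Birman and Solomyak [11]. If $s>d/2$, every ball $W$ of $H^s(\Omega)$ is bounded in $C(\Omega)$, and there is a constant $c$ such that, for every $\varepsilon>0$, the ball has an $\varepsilon$-net in $C(\Omega)$ with at most $\exp(c\varepsilon^{-d/s})$ elements.

Bounds of the type below are known as optimistic rates. Srebro, Sridharan and Tewari [12, Theorem 1] prove one for general function classes, with an extra factor $\log^3N$. Our argument uses nets at all scales, as in Dudley's chaining, and counts sample points in level sets, as in Mendelson's small-ball method [13].

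**Theorem 7** *Let Assumption 1 hold with $s>d/2$, and let the $x_i$ be drawn independently with an arbitrary density $\rho$. Then*

$$
\mathbb E\Big[\|f-f_\omega^\delta\|_{L_{2,\rho}(\Omega)}^2\Big]\le183\,C_1\delta^2+\frac CN,
$$

*where $C$ depends only on $d$, $s$ and $C_2$.*

PROOF. Let $\mu$ be the measure with density $\rho$, and $\mu_N$ the empirical measure of the points. Let $W=\{h:\|h\|_{H^s(\Omega)}\le C_2\}$, and choose $M>0$ with $|h|\le M$ for all $h\in W$. For $k\ge2$ put $\varepsilon_k=3^{-k}M$ and fix an $\varepsilon_k$-net of $W$ as above. Let $\mathcal A_k$ consist of the sets $\{|v|>2\varepsilon_k\}$ with $v$ in this net, and put

$$
Z_k=\max_{A\in\mathcal A_k}\big(\mu(A)-2\mu_N(A)\big)\in[-2,1].
$$

For a fixed set $A$,

$$
\mathbb E\big[e^{-N\mu_N(A)}\big]=\big(1-(1-e^{-1})\mu(A)\big)^N\le e^{-N\mu(A)/2}.
$$

Hence $\mathbb E[e^{NZ_k/2}]\le|\mathcal A_k|$, and Jensen's inequality gives $\mathbb E[Z_k]\le2c\,\varepsilon_k^{-d/s}/N$.

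Given $h\in W$, a net element within distance $\varepsilon_k$ of $h$ supplies a set $A_k\in\mathcal A_k$ with

$$
\{|h|>3\varepsilon_k\}\subseteq A_k\subseteq\{|h|>\varepsilon_k\}.
$$

It follows that, pointwise,

$$
\frac1{81}\,h^2\le\sum_{k\ge2}\varepsilon_k^2\,\chi_{A_k}\le\frac98\,h^2 .
$$

For the lower bound at a point with $h(x)\ne0$, take the index $k$ with $3\varepsilon_k<|h(x)|\le9\varepsilon_k$. For the upper bound, sum the geometric series over those $k$ with $\varepsilon_k<|h(x)|$. Therefore, for all $h\in W$ simultaneously,

$$
\|h\|_{L_{2,\rho}(\Omega)}^2
\le81\sum_{k\ge2}\varepsilon_k^2\big(2\mu_N(A_k)+Z_k\big)
\le183\,\|h\|_{\ell_2(\omega)}^2+81\sum_{k\ge2}\varepsilon_k^2Z_k .
$$

Set $h=f-f_\omega^\delta$ and take expectations. The series $\sum_k\varepsilon_k^{2-d/s}$ converges because $s>d/2$. □

## 5 Outlook

The convergence rate in Theorem 4 does not depend on the dimension, but the constant in (7) must. For $s=d$, Theorem 4 and Remark 5 place the best constant valid for all densities between $\frac12(27/22)^{d-1}$ and $6^d$. We have not optimized either bound, and it would be interesting to know the correct base.

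## References

[1] R. A. Adams, Sobolev Spaces, Academic Press, 1975.

[2] A. Hofinger, F. Pillichshammer, Learning a function from noisy samples at a finite sparse set of points, J. Approx. Theory 161 (2) (2009) 448–463. Statement numbers refer to the preprint version.

[3] F. J. Hickernell, I. H. Sloan, G. W. Wasilkowski, On tractability of weighted integration over bounded and unbounded regions in $\mathbb R^s$, Math. Comp. 73 (2004) 1885–1901.

[4] V. K. Nguyen, W. Sickel, Pointwise multipliers for Sobolev and Besov spaces of dominating mixed smoothness, arXiv:1608.03414 (2016).

[5] S. Mishra, T. K. Rusch, Enhancing accuracy of deep learning algorithms by training with low-discrepancy sequences, arXiv:2005.12564 (2020).

[6] S. K. Zaremba, Some applications of multidimensional integration by parts, Ann. Polon. Math. 21 (1968) 85–96.

[7] F. Pausinger, A. M. Svane, A Koksma-Hlawka inequality for general discrepancy systems, J. Complexity 31 (6) (2015) 773–797.

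[8] C. Aistleitner, F. Pausinger, A. M. Svane, R. F. Tichy, On functions of bounded variation, arXiv:1510.04522 (2015).

[9] V. N. Temlyakov, Sampling discretization error for function classes, arXiv:1812.08100 (2018).

[10] H. Brezis, P. Mironescu, Gagliardo-Nirenberg inequalities and non-inequalities: the full story, Ann. Inst. H. Poincaré Anal. Non Linéaire 35 (2018) 1355–1376.

[11] M. Sh. Birman, M. Z. Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, Math. USSR-Sb. 2 (1967) 295–317.

[12] N. Srebro, K. Sridharan, A. Tewari, Optimistic rates for learning with a smooth loss, arXiv:1009.3896 (2010).

[13] S. Mendelson, Learning without concentration, J. ACM 62 (3) (2015), Article 21.
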